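# Tight Bounds on Sequencing Enhanced Greedy Optimization for Scheduling Batched Tasks on Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many schedulers work in two stages: a sequencer, often a learned one, orders each batch of tasks, and a greedy allocator places the tasks in that order. We determine, up to constant factors, the worst-case performance of the best possible sequencer when tasks queue on $M$ unrelated servers without launching costs. Suppose first that a server of load $L$ costs $L^q$, that the allocator minimizes marginal cost, and that tasks arrive in $z\le Q=\min\{q,M\}$ batches. The optimal competitive ratio for the $\ell_q$ norm of the loads is then $\Theta(z\log(2Q/z))$, against $\Theta(Q)$ without sequencing. A polynomial-time online sequencer attains this bound, and the lower bound holds even for sequencers that know all future batches. Suppose next that the tasks of one batch have nonnegative values that are nonincreasing in completion time, and that the allocator picks the earliest completion. The best sequence then guarantees a $\Theta(1/\log M)$ fraction of the optimal gain. Finally, for workflows of $N$ tasks without communication delays, the best sequence for the allocator of HEFT has makespan ratio $\Theta(\log N)$. On related servers, a sequence of ratio $O(\log N)$ can be computed in polynomial time.

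**Index Terms**—task scheduling, task sequencing, greedy optimization, competitive ratio, heterogeneous servers

## 1 Introduction

A common way to schedule tasks on heterogeneous servers is to separate two decisions. A *sequencer* decides which task is handled next, and a greedy *allocator* sends that task to the server that is currently best for it. The batch heuristics Min-Min, Max-Min and Sufferage [2], [3] have this form, as does the workflow heuristic HEFT [4]. They differ mainly in their sequencers.

Yang and Shen [1] use this design to make learning safe. Their sequencer is trained by deep reinforcement learning, and their allocator maximizes the marginal gain, which is value minus cost. The allocator is to supply a guarantee for every sequence, while the learned sequence is to close the gap to the optimum. Their analysis addresses the first goal, assuming that enough servers are available for each batch. The second is studied experimentally, including when tasks must wait for servers.

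This leaves open a question that precedes any choice of learning method: *how much of the gap can be closed by choosing only the order?* If every sequence is poor, no training can help. If a good sequence always exists, we would like to find it.

We answer this question for unrelated servers without launching costs, treating the cost and the value in the gain separately. Our contributions are as follows.

- **Operation cost.** Let a server of load $L$ cost $L^q$, and put $Q=\min\{q,M\}$. For $z\le Q$ batches, the best sequencer has competitive ratio $\Theta(z\log(2Q/z))$ in the $\ell_q$ norm (Theorems 2 and 9). Our sequencer uses no predictions, and even perfect predictions improve its worst case by at most a constant factor.
- **Makespan.** For one batch, the earliest-completion allocator has ratio $\Theta(\log M)$ under the best sequence. The best earlier guarantee we know for any sequencer of this allocator is $M$, from 1977 [2]. With $q=\log M$, the allocator has ratio $O(\log M)$ under every sequence and $O(\log\log M)$ under ours. No exponent does asymptotically better (Corollary 10).
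- **Task value.** For one batch with nonnegative, nonincreasing value functions, the best sequence for the earliest-completion allocator guarantees a $\Theta(1/\log M)$ fraction of the optimal gain (Theorems 3 and 11).
- **Workflows.** Without communication delays, the best sequence for the allocator of HEFT has makespan ratio $\Theta(\log N)$. On related servers we find a sequence of ratio $O(\log N)$ in polynomial time (Theorem 13).

Section 2 reviews earlier work. Section 3 defines the problems and proves the lower bounds. Sections 4 and 5 present the sequencers, and Section 6 analyzes them. Section 7 treats workflows, and Section 8 concludes.

## 2 Related Work

Earlier work falls into two groups: algorithms with worst-case guarantees, and heuristic or learned schedulers.

In the first group, greedy allocation is well understood when an adversary chooses the order. The earliest-completion rule has makespan ratio $\Theta(M)$ [5]. The marginal-cost rule has ratio $\Theta(q)$ in the $\ell_q$ norm [6], and the optimal online makespan ratio is $\Theta(\log M)$ [5], [7]. Ibarra and Kim [2] proved ratio $M$ for several sequencers, and Azar, Jain and Mirrokni [8] showed that the shortest-first rule, which is Min-Min, has ratio $\Omega(M)$. Better bounds are known when servers rank the tasks by their own efficiency [8], [9], which is a different allocation rule. Priorities fixed before the input is seen give ratio $\Omega(\log M/\log\log M)$ [10]. A random order gives $\Omega(\sqrt{\log M})$ for every online allocator [11].

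If the scheduler may dictate the assignment, constant ratios are achievable offline for independent tasks [12]–[14]. For workflows on related servers, the algorithms of [15]–[17] achieve ratio $O(\log M)$ or $O(\log M/\log\log M)$ by confining each task to one class of servers. We use some of these algorithms as subroutines and do not improve their ratios. They do not show whether an unmodified greedy allocator can be steered to a good schedule.

In the second group, sequencers are designed by hand [3], [4] or learned [1], and are evaluated by experiment. Zhou et al. [18] show that list scheduling can exclude all optimal schedules in their model of heterogeneous workflows. Learned server weights give strong load-balancing guarantees [19], [20], but there the prediction changes the allocation rule itself.

The closest concept to ours is the price of serial dictatorship of Caragiannis and Rathi [21], which compares the best order of greedy agents with the optimum in other combinatorial problems. We also borrow three techniques. Lemma 5 adapts Gale's top trading cycles [22] and their known connection to serial dictatorship [23]. Lemma 6 refines the analysis of [6]. Lemma 12 is a divide-and-conquer argument of the kind used in [24].

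## 3 System Model and Problem Formulation

### 3.1 System Model

There are $N$ tasks and $M$ servers. Task $i$ has execution length $l_{ij}\in(0,\infty]$ on server $j$, and at least one of its lengths is finite. We assume the following.

- A server executes its tasks one at a time, in the order of allocation. Its load $L_j$ is their total length.
- Tasks arrive in at most $z$ batches. Each batch is allocated before the next arrives, and loads accumulate across batches.
- Servers have no launching costs.

The sequencer may permute each batch and has no other power. The allocator sends each task to a server of least *score*, breaking ties by a fixed order of the servers. Logarithms are to base 2 unless written $\ln$.

### 3.2 Problem Formulation

**Cost model.** Task values are fixed, and the operation cost is $\sum_jL_j^q$ for some $q\ge1$. Maximizing marginal gain then means minimizing the score $\Delta(L_j,l_{ij})$, where
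$$\Delta(L,l)=(L+l)^q-L^q .$$
We call this allocator $G_q$. The allocator $G_\infty$ uses the completion time $L_j+l_{ij}$ as its score.

As in [6], we measure performance by the norm $\|L\|=\|L\|_q$, which is the makespan when $q=\infty$. For finite $q$, a ratio of costs is the $q$-th power of the ratio of norms. Let $OPT$ be the least norm of any assignment of all the tasks, and define
$$Q=\min\{q,M\},\qquad \bar z=\min\{z,Q\},\qquad \rho(z,Q)=\bar z\log(2Q/\bar z).$$

**Value model.** One batch arrives at time 0. Task $i$ earns $v_i(t)\ge0$ if it completes at time $t$, where $v_i$ is nonincreasing and is net of any server-independent execution cost. The gain is the total earned. An earliest completion maximizes the marginal gain, so we take the allocator to be $G_\infty$.

### 3.3 Problem Hardness

Our lower bounds hold for every sequence of one fixed instance. They therefore apply to randomized sequencers, and to sequencers with unlimited time and full knowledge of the future. We do not optimize constants.

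The *ladder of depth $d$* has server levels $a$ and task types $k$, both in $\{0,\dots,d-1\}$. Level $a$ has $8^a$ servers, and type $k$ has $n_k=64^d/8^k$ tasks. The length of a task of type $k$ on level $a$ is
$$\lambda_{ak}=8^{a+k}\,2^{|a-k|}/64^d .$$
There are fewer than $8^d$ servers and fewer than $2\cdot64^d$ tasks. Raising $a$ or $k$ by one multiplies $\lambda_{ak}$ by at least 4, so $64^{-d}\le\lambda_{ak}\le1/64$. Spreading each type $k$ evenly over level $k$ gives every server load 1.

Give each task of type $k$ the *mass* $1/n_k$. The total mass is $d$.

**Lemma 1.** *Let all servers of the ladder start with load $t_0$, and let its tasks be allocated in any order. Suppose each task completes at most $\eta\le64^{-d}/12$ later than it would on any other server of the ladder. Then:*

*(a) for every $u\ge0$, the mass completed by time $t_0+u$ is at most $9u$;*

*(b) the makespan is at least $t_0+d/9$, and every server ends with load at least $t_0+d/9-1$.*

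*Proof:* The *core* of a task is the open middle third of its execution interval. Its *rate* is its mass divided by its execution length. Its *pair* is $(a,k)$ if it has type $k$ and runs on level $a$. We establish two properties.

(P1) *If tasks $x$ and $y$ have pairs $(a,k)$ and $(a',k')$ with $a<a'$ and $k<k'$, then their cores are disjoint.*

Let $y$ run in $[t,t+p]$, where $p=\lambda_{a'k'}$. If $x$ was allocated before $y$, the server of $y$ had load at most $t$ at that moment. Hence $x$ completes by $t+\lambda_{a'k}+\eta\le t+p/3$.

Otherwise, let $S$ be the start time of $x$. The server of $x$ had load at most $S$ when $y$ was allocated. Hence $t+p\le S+\lambda_{ak'}+\eta\le S+p/3$, and $S\ge t+2p/3$. In both cases $x$ avoids the core of $y$.

(P2) *At any time, the running tasks with pair $(a,k)$ have total rate at most $2^{-|a-k|}$.*

There are at most $8^a$ such tasks, and $8^a/(n_k\lambda_{ak})=2^{-|a-k|}$.

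Now consider the tasks whose cores contain a given time. By (P1), distinct pairs among them have distinct values of $a-k$. By (P2), their total rate is at most $\sum_{s\in\mathbb Z}2^{-|s|}=3$. The rate of a task, integrated over its core, is one third of its mass. Integrating over $[t_0,t_0+u]$ proves (a).

By (a), some task completes at time $t_0+d/9$ or later. When it was allocated, every server had load at least $t_0+d/9-1/64-\eta$. This proves (b). □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $M$, $z$ and $q\in[1,\infty]$, some instance with at most $z$ batches forces $\|L\|\ge c\,\rho(z,Q)\,OPT$ under $G_q$, however the batches are ordered. The same bound holds for the ratio of the makespan to the optimal makespan.*

*Proof:* Each instance below uses at most $Q$ servers and has an assignment of makespan at most 3. Hence $OPT\le3Q^{1/Q}<5$, and it suffices to force a load of $\Omega(\rho(z,Q))$.

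*Case 1: $Q/z<2^{270}$.* Here $\rho(z,Q)=O(\bar z)$, and a chain like those in [5], [6] suffices. Use $g=\lfloor\bar z\rfloor$ batches of one task each. Task $r$ has length $r$ on server $r$. For $r\ge2$ it also has length 2 on server $r-1$. All other lengths are infinite. Putting each task $r\ge2$ on server $r-1$ gives makespan at most 3.

For finite $q\ge r$ we have $(r+1)^q-(r-1)^q>r^q$, because $(1+1/r)^q\ge2$. By induction, $G_q$ puts task $r$ on server $r$, and so does $G_\infty$. Server $g$ ends with load $g$.

*Case 2: $Q/z\ge2^{270}$.* Put
$$d=\lfloor\log(Q/z)/15\rfloor\ge18,\qquad g=\lceil z/2\rceil,\qquad t_r=rd/18 .$$
Take $g$ ladders of depth $d$ on disjoint servers, numbered $0,\dots,g-1$. They use at most $z8^d\le Q$ servers. The tasks of each ladder form one batch, and these batches arrive in numerical order.

For $r\ge1$, the batch of ladder $r$ is directly preceded by a batch of *lifting tasks*, one for each server $j$ of ladder $r$. This task has length $t_r$ on $j$, and length $8^{-d}$ on the level-0 server of ladder $r-1$. All unspecified lengths are infinite. There are $2g-1\le z$ batches. Putting every lifting task on the earlier ladder gives an assignment of makespan at most 2.

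Suppose that some ordering keeps all loads below $t_g$, and note that $t_g\le zd$. We first check the hypothesis of Lemma 1 on completion times. It is immediate for $q=\infty$.

For finite $q$, put $\varepsilon=2^{-7d}$, which is less than every ladder length. Let a ladder task complete at time $C$, while another server of its ladder offered completion at time $C'$. Ladder lengths are at most 1, so comparing the two scores gives
$$q\varepsilon(C-\varepsilon)^{q-1}\le C^q-(C-\varepsilon)^q\le q\,(C')^{q-1}.$$
Therefore
$$C'\ge(C-\varepsilon)\,\varepsilon^{1/(q-1)}\ge C-\varepsilon-\frac{C\ln(1/\varepsilon)}{q-1}\ge C-2\varepsilon .$$
The last step uses $\ln(1/\varepsilon)\le1/\varepsilon$ and $(q-1)\varepsilon^2\ge z2^{d-1}\ge zd\ge C$. Since $2\varepsilon\le64^{-d}/12$, the hypothesis holds.

We now show by induction that every server of ladder $r$ has load exactly $t_r$ when the tasks of that ladder arrive. This is true for $r=0$. If it is true for $r-1$, Lemma 1 leaves every server of ladder $r-1$ with load at least $t_{r-1}+d/9-1\ge t_r$. For finite $q$, a lifting task then has score at least $q8^{-d}t_r^{q-1}>t_r^q$ on the earlier ladder. So it goes to its empty server in ladder $r$. The same holds for $q=\infty$, which completes the induction.

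Applying Lemma 1 to the last ladder gives a load of at least $t_g$, a contradiction. Hence every ordering creates a load of at least $t_g\ge zd/36$. □

**Theorem 3.** *In the value model with $M\ge8$, there is an instance on which every sequence earns at most $18/\lfloor\log_8M\rfloor$ times the optimal gain. Its values decrease linearly to zero at a common deadline.*

*Proof:* Take the ladder of depth $d=\lfloor\log_8M\rfloor$, with infinite lengths on any further servers. Give type $k$ the value $\max\{2-t,0\}/n_k$. All tasks can complete by time 1, so the optimal gain is at least $d$. The gain of a sequence is the integral, over $u\in[0,2]$, of the mass completed by time $u$. By Lemma 1 this is at most $\int_0^29u\,du=18$. □

The next result explains why the value model excludes arbitrary server-dependent costs.

**Proposition 4.** *Let $M\ge2$, let execution costs depend on the task and the server, and let the allocator maximize value minus cost. Even with arbitrarily small costs, there are instances on which every sequence earns at most $16/M$ times the optimal gain.*

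*Proof:* Fix $0<\delta\le1/4$ and an integer $n\ge M/\delta$. Each server is the *home* of $n$ tasks. A task has length $1/n$ and cost $2\delta$ at home, and length $\delta$ and cost 0 elsewhere. Every value is $\max\{2-t,0\}$. Running all tasks at home earns at least $Mn/2$.

Suppose a task is placed at home with positive gain and completes at time $C$. Every other server $j$ then satisfies $2-C-2\delta\ge2-L_j-\delta$, so $L_j>C$. Thus no task allocated later starts before $C$. It follows that the home tasks with positive gain occupy disjoint subintervals of $[0,2]$, so there are at most $2n$ of them. At most $2M/\delta\le2n$ other tasks have positive gain. Each task earns at most 2, so the gain is at most $8n$. □

## 4 Framework of Two-Stage Scheduling

Our sequencers first compute a good *reference* solution. The allocator generally will not reproduce it. The sequencer therefore simulates the allocator and chooses an order in which departures from the reference do little harm. To *submit* a task means to append it to the sequence and update the simulated loads.

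We write $h(i)$ for the reference server of task $i$, and $l_i=l_{i,h(i)}$ for its reference length. The *reference load vector* $R$ of a set of tasks has entries $R_j=\sum_{i:h(i)=j}l_i$, summed over that set.

References come from three known polynomial-time algorithms.

- **(F1)** [13] For finite $q$, one can find an assignment whose $\ell_q$ norm is within an absolute constant factor $\alpha$ of the optimum.
- **(F2)** [12] Suppose some assignment has makespan at most $T$. One can find an assignment of makespan at most $2T$ whose total length is no greater than that of any assignment of makespan at most $T$.
- **(F3)** [14] If the value functions are explicitly given step functions, one can find a schedule that earns a constant fraction of the optimal gain. Each step on each server is one time window in the model of [14].

## 5 Algorithm Description

### 5.1 Task Sequencing in the Cost Model

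The basic procedure handles tasks whose reference servers are distinct. It never lets a task take the reference server of another task that is left waiting.

**Algorithm 1: Cycle Sequencing**

*Input:* Tasks with distinct reference servers. Repeat until none remains:

1. Let each remaining task point to the server that the allocator would now choose for it.
2. If some task points to a server that is not the reference server of another remaining task, submit it.
3. Otherwise, map each remaining task to the task whose reference server it points to. Find a cycle of this map and submit all its tasks.

For general batches we use two procedures. The first gives a bound in terms of $q$, and the second a bound in terms of $M$.

**Algorithm 2: Layered Sequencing**

*Input:* A batch, a reference assignment and an integer $k\ge1$.

1. On each reference server, rank the tasks by nonincreasing reference length.
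2. For $t=1,\dots,k$, let *layer* $t$ consist of all tasks of rank $t$. Submit it by Algorithm 1.
3. For $t=1,\dots,k$, let *slice* $t$ consist of all tasks of ranks $k+t,2k+t,\dots$. Submit it in any order.

**Algorithm 3: Least-Loaded Sequencing**

*Input:* A batch and a reference assignment. Repeat until no task remains:

1. Call a server *active* if it is the reference server of a remaining task.
2. Choose a least-loaded active server $j$, and submit any remaining task $i$ with $h(i)=j$.

The online sequencer tries several candidates, so it needs to know neither $z$ nor $OPT$.

**Algorithm 4: Online Sequencing of a Batch**

1. If $q\le M$, apply (F1) to the batch alone. Simulate Algorithm 2 for each $k=1,\dots,\lceil q\rceil$.
2. If $q>M$, let $W_0=\sum_i\min_jl_{ij}$, summed over the batch. For $s=0,\dots,\lceil\log M\rceil$, apply (F2) to the batch with $T=W_0/2^s$. Simulate Algorithm 3 on each assignment returned.
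3. Start every simulation from the current loads, and output the sequence that gives the smallest norm.

### 5.2 Task Sequencing in the Value Model

Let task $i$ occupy $(S_i,C_i]$ in a reference schedule and earn $w_i=v_i(C_i)$ there. We measure time by the value that the reference has earned so far:
$$\varphi(t)=\sum_{i:C_i\le t}w_i,\qquad \mu_i=\varphi(C_i)-\varphi(S_i)\ge w_i .$$
Thus $\mu_i$ is the duration of task $i$ on this clock.

**Algorithm 5: Value Sequencing**

1. Put $K=\lceil\log(2M)\rceil$. For $s=1,\dots,K$, let class $s$ contain the tasks with $w_i>0$ and $2^{-s}<w_i/\mu_i\le2^{1-s}$. Choose the class of largest total reference value.
2. Scan this class in nondecreasing order of the key $\varphi(S_i)-\mu_i$. Submit task $i$ if the current load of $h(i)$ is at most $S_i$, and defer it otherwise.
3. Submit all tasks not yet submitted, in any order.

## 6 Algorithm Analysis

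### 6.1 Competitive Ratio Analysis

#### 6.1.1 Basic idea

Cycle Sequencing increases the norm by no more than the norm of the reference loads. The $t$-th longest task of a server carries at most a $1/t$ share of its reference load, so the layers contribute a harmonic sum. Slices that are small relative to the current norm can be allocated in any order at a constant loss. The harmonic sum therefore stops at about $q/z$. When $q>M$, we show instead that the remaining work halves in each of a few phases.

#### 6.1.2 Proof

Throughout, $L$ and $L'$ denote the loads before and after a set of tasks is allocated, and $R$ is the reference load vector of that set.

**Lemma 5.** *Suppose the score of a task on a server depends only on the task and the contents of that server, and does not decrease when the server receives further tasks. Under Algorithm 1, each task obtains a score no greater than its initial score on its reference server. In particular, for $G_q$ with $q\in[1,\infty]$,*
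$$\|L'\|\le\|L+R\|\le\|L\|+\|R\|.\tag{1}$$

*Proof:* We show that, between iterations, the reference server of each remaining task has received nothing since the algorithm began. Step 2 preserves this property.

In Step 3, the tasks of the cycle point to distinct servers, which are exactly the reference servers of the tasks of the cycle. When one of them is submitted, its score on the server it points to is unchanged, and its other scores have not decreased. Ties are broken in a fixed order, so it goes to that server. The property is again preserved.

Each task thus goes to a server that it weakly preferred to its untouched reference server. For finite $q$, summing the scores gives $\|L'\|^q-\|L\|^q\le\|L+R\|^q-\|L\|^q$. For $q=\infty$, each task $i$ completes by $L_{h(i)}+l_i$. Both give (1). □

Applying (1) to one task at a time shows that every order satisfies
$$\|L'\|\le\|L\|+\|R\|_1.\tag{2}$$

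**Lemma 6.** *For finite $q$, every order satisfies $\|L'\|\le\max\{2q\|R\|,\ \|L\|+3\|R\|\}$.*

*Proof:* Put $X=\|L\|$, $Y=\|L'\|$ and $r=\|R\|$. By convexity, $\Delta$ is nondecreasing in its first argument and superadditive in its second. Each task could have used its reference server, so
$$Y^q-X^q\le\sum_i\Delta(L'_{h(i)},l_i)\le\sum_j\Delta(L'_j,R_j)\le(Y+r)^q-Y^q .$$
Suppose $Y>2qr$, and put $s=qr/Y<1/2$. Then
$$(X/Y)^q\ge2-e^{s}\ge e^{-3s}.$$
The second inequality holds because $e^s+e^{-3s}$ is convex and is at most 2 at both $s=0$ and $s=1/2$. Hence $X\ge Ye^{-3r/Y}\ge Y-3r$. □

Taking $L=0$ and an optimal reference in (2) and Lemma 6 recovers the known guarantee for arbitrary sequences:
$$\|L'\|\le3Q\cdot OPT.\tag{3}$$

**Lemma 7.** *Let $q$ be finite, let $\|R\|\le T$, and put $B=2qT/k$. Algorithm 2 gives*
$$\max\{\|L'\|,B\}\le\max\{\|L\|,B\}+(\ln k+4)T .$$

*Proof:* The task of rank $t$ on server $j$ has length at most $R_j/t$. By (1), the layers raise the norm by at most $T\sum_{t\le k}1/t\le(\ln k+1)T$.

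For $a\ge1$, a task of rank $ak+t$ is no longer than the average of the tasks of ranks $(a-1)k+1,\dots,ak$ on its server. So each slice has reference load at most $R_j/k$ on server $j$. By Lemma 6, each of the $k$ slices raises $\max\{\|L\|,B\}$ by at most $3T/k$. □

**Lemma 8.** *Let $q\in[1,\infty]$, $\|R\|_\infty\le T$ and $\|R\|_1\le\omega T$. With the convention $1/\infty=0$, Algorithm 3 gives*
$$\|L'\|\le e^{3\omega/q}\bigl(\|L\|+(2\log(1+\omega)+3)T\bigr).$$

*Proof:* Divide the run into phases. A phase that begins at norm $X$ lasts as long as some active server has load less than $X+T$.

We first bound the norm at the end of a phase. For finite $q$, convexity shows that a task $i$ submitted in the phase costs at most
$$\Delta(X+T,l_i)\le\frac{l_i}{T}\,\Delta(X+T,T)\le\frac{l_i}{T}(X+2T)^q .$$
So the phase ends with norm at most $(1+\omega)^{1/q}(X+2T)$. This also holds for $q=\infty$, since each task of the phase completes by $X+2T$.

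Next we show that a phase at least halves the total reference length of the remaining tasks. If task $i$ is placed on an active server $j$, then $L_j\ge L_{h(i)}$ at that moment. Scores are nondecreasing in load and strictly increasing in length, so $l_{ij}\le l_i$.

Let $A$ be the set of servers still active when the phase ends. Each was active throughout the phase, and its load rose from at most $X$ to at least $X+T$. Hence the submitted tasks have total reference length at least $|A|T$. The remaining tasks have total reference length at most $|A|T$, which proves the halving.

After at most $P=\lceil\log(1+\omega)\rceil$ phases, the remaining reference length is at most $T$. By (2),
$$\|L'\|\le(1+\omega)^{P/q}\bigl(\|L\|+(2P+1)T\bigr).$$
Finally, $\ln(1+\omega)\le\min\{\omega,\sqrt\omega\}$ gives $P\ln(1+\omega)\le\omega+\omega/\ln2\le3\omega$. □

**Theorem 9.** *In the cost model, for all $M$, $z$ and $q\in[1,\infty]$, Algorithm 4 followed by $G_q$ has competitive ratio $O(\rho(z,Q))$. The optimal ratio over all sequencers is therefore $\Theta(\rho(z,Q))$, with absolute constants, whether or not they know the future batches.*

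*Proof:* The lower bound is Theorem 2. For $z\ge Q$, the upper bound is (3). So let $z<Q$. In each batch, Algorithm 4 reaches a norm no greater than that of any of its candidates. It suffices to apply Lemma 7 or Lemma 8 to one candidate per batch.

Suppose $q\le M$. Every reference has norm at most $T=\alpha\,OPT$. Apply Lemma 7 with $k=\lceil q/z\rceil$, so that $B\le2zT$. The final norm is at most
$$\alpha z\bigl(\ln\lceil q/z\rceil+6\bigr)OPT .$$

Suppose $q>M$. Fix an optimal assignment, and let $W_b$ be the total length it gives to batch $b$. Its makespan is at most $OPT$, so $\sum_bW_b\le M\cdot OPT$.

We claim that, for each batch $b$, some candidate reference has makespan at most $4\,OPT$ and total length at most $W_b$. If $W_0\le OPT$, take $s=0$: assigning each task to its fastest server has makespan at most $W_0$ and total length $W_0\le W_b$. Otherwise $W_0/M\le OPT<W_0$, so some tested threshold lies in $[OPT,2\,OPT]$, and (F2) gives the claim.

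Apply Lemma 8 with $T=4\,OPT$ and $\omega_b=W_b/T$. Then $\sum_b\omega_b\le M/4$, so the product of the exponential factors is at most $e^{3/4}$. By concavity of the logarithm, the final norm is at most
$$9z\bigl(2\log(1+M/z)+3\bigr)OPT .$$
Both bounds are $O(\rho(z,Q))\,OPT$. □

#### 6.1.3 Comparison with state-of-the-art algorithms

For one batch and $q=\infty$, Theorem 9 improves the guarantee $M$ of [2] to $O(\log M)$ without changing the allocator. It also shows that no reordering heuristic for this allocator can improve the guarantee by more than a constant factor. A finite exponent does much better.

**Corollary 10.** *Consider the makespan of one batch on $M\ge4$ servers. The allocator $G_{\log M}$ has ratio $O(\log M)$ under every sequence, and $O(\log\log M)$ under Algorithm 4. For every $q\in[1,\infty]$, there is an instance on which $G_q$ has ratio $\Omega(\log\log M)$ under every sequence.*

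*Proof:* For $q=\log M$ we have $\|L\|_\infty\le\|L\|_q\le2\|L\|_\infty$. The upper bounds follow from (3) and Theorem 9. For $q\ge\sqrt{\log M}$, the lower bound follows from Theorem 2.

For smaller $q$, take $M$ tasks of length $\delta=(2qM^{q-1})^{-1/q}$ on server 1. Task $j\ge2$ may also run on server $j$, with length 1, so the optimal makespan is at most 1. Every score on server 1 is at most $qM^{q-1}\delta^q=1/2$. All tasks therefore go there, creating load $(M/(2q))^{1/q}\ge2^{\sqrt{\log M}}/3$. □

The ratio $O(\log\log M)$ is far below the lower bounds for fixed priorities [10] and random orders [11]. This supports a premise of [1]: a sequencer benefits substantially from seeing the whole batch.

### 6.2 Gain Analysis

**Theorem 11.** *In the value model, given a reference schedule of gain $W$, Algorithm 5 earns at least $W/(18\lceil\log(2M)\rceil)$. For $M\ge2$, the best sequence therefore guarantees a $\Theta(1/\log M)$ fraction of the optimal gain.*

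*Proof:* For the tasks of one reference server, the intervals $(\varphi(S_i),\varphi(C_i)]$ are disjoint subsets of $(0,W]$. Hence $\sum_i\mu_i\le MW$. Tasks outside all classes satisfy $w_i\le\mu_i/(2M)$, so their total value is at most $W/2$. The chosen class thus has value at least $W/(2K)$.

A task $i$ submitted in Step 2 could complete by $C_i$ on its reference server. It therefore completes by $C_i$ and earns at least $w_i$.

When a task $i'$ is deferred, the last task $i$ then on $h(i')$ completes after $S_{i'}$. Charge $i'$ to $i$. Let $a$ and $a'$ be the keys of $i$ and $i'$. We have $a\le a'$ because $i$ was scanned earlier. We also have $S_{i'}<C_i$ because $i$ completes by $C_i$. Thus
$$a\le\varphi(S_{i'})\le\varphi(C_i)=a+2\mu_i,\qquad \mu_{i'}=\varphi(S_{i'})-a'\le2\mu_i .$$
So $(\varphi(S_{i'}),\varphi(C_{i'})]$ is contained in $[a,a+4\mu_i]$.

All tasks charged to $i$ have the same reference server, namely the server on which $i$ was placed. Their intervals are disjoint, so their durations $\mu_{i'}$ sum to at most $4\mu_i$. The ratios $w/\mu$ within a class differ by a factor of at most 2, so these tasks have total value at most $8w_i$.

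Step 2 therefore earns at least one ninth of the value of the class, which is at least $W/(18K)$. Step 3 delays none of these tasks and earns a nonnegative amount. An optimal reference gives the stated guarantee, and Theorem 3 shows that it is tight. □

### 6.3 Time Complexity Analysis

We count arithmetic operations and evaluations of $x^q$ as single steps. Each iteration of Algorithm 1 evaluates at most $M^2$ scores and submits at least one task. Algorithm 4 simulates at most $M+1$ candidates, so with (F1) and (F2) it runs in polynomial time.

Given a reference, Algorithm 5 takes $O(N\log N+NM)$ steps. By (F3), a sequence earning an $\Omega(1/\log M)$ fraction of the optimal gain can be found in polynomial time when the values are explicit step functions.

## 7 Extension to Workflows

Workflow scheduling is listed as future work in [1]. Here the tasks form a directed acyclic graph without communication delays, and $OPT$ is the optimal makespan. A sequence must list each task after its predecessors. A task is *ready* when all its predecessors have completed.

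The allocator gives each task its earliest feasible completion time. In the *append* version, a task must follow all tasks already on its server. In the *insertion* version, used by HEFT [4], it may also fill an idle gap. Servers are *related* if $l_{ij}$ is the workload of task $i$ divided by the speed of server $j$.

**Lemma 12.** *Give the tasks nonempty intervals $(S_i,C_i]\subseteq(0,T]$ such that $C_i\le S_{i'}$ whenever $i$ precedes $i'$. The tasks can be partitioned into an ordered list of groups with three properties:*

- *the intervals of each group share a point;*
- *all predecessors of a task lie in earlier groups;*
- *the longest intervals of the groups have total length at most $(\lfloor\log N\rfloor+1)T$.*

*Proof:* Let $\tau$ be the $\lceil N/2\rceil$-th smallest value of $C_i$. List first the groups obtained recursively from the tasks with $C_i<\tau$. Follow them with the single group $\{i:S_i<\tau\le C_i\}$, and then with the groups obtained recursively from the tasks with $S_i\ge\tau$. This order respects precedence.

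Each recursive call has at most $N/2$ tasks, and the two calls lie in windows of lengths $\tau$ and $T-\tau$. The middle group contributes at most $T$. The bound follows by induction. □

**Theorem 13.** *For workflows of $N\ge2$ tasks without communication delays:*

*(a) For either allocator, some sequence has makespan at most $(\lfloor\log N\rfloor+1)OPT$.*

*(b) For either allocator on related servers, a sequence of makespan $O(\log N)\,OPT$ can be computed in polynomial time.*

*(c) For either allocator, there are instances on which every sequence has makespan $\Omega(\log N)\,OPT$. For the append version, this holds even on related servers.*

*Proof:* Lemma 5 applies to any set of tasks with distinct reference servers whose predecessors have all been allocated. Algorithm 1 therefore raises the makespan by at most the largest reference length in such a set.

(a) Apply Lemma 12 to an optimal schedule. The tasks of a group run simultaneously in that schedule, so they have distinct reference servers. Submit the groups in order by Algorithm 1.

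(b) The reference needs only the $\min\{M,N\}$ fastest servers. On these we use the speed rounding and assignment of Chudak and Shmoys [15]. In polynomial time, it produces disjoint server classes and a class $k(i)$ for each task. Class $k$ has $m_k$ servers, each of speed at least $s_k$. If $p_i$ is the workload of task $i$ divided by $s_{k(i)}$, then every precedence chain has total $p$-length $O(OPT)$, and
$$\sum_i p_i/m_{k(i)}=O(\log N)\,OPT .\tag{4}$$

Let $C_i$ be the largest $p$-length of a chain ending at $i$, and put $S_i=C_i-p_i$. Apply Lemma 12 with $T=\max_iC_i=O(OPT)$.

Within a group, sort the tasks of each class $k$ by nonincreasing $p_i$ and cut them into consecutive chunks of $m_k$ tasks, the last possibly smaller. The $t$-th chunks of all classes can be given distinct reference servers in their classes. Submit them together by Algorithm 1, for $t=1,2,\dots$.

The first chunks raise the makespan by at most the largest $p_i$ of the group. A task in a later chunk is no longer than the average of the preceding chunk of its class. So all later chunks together raise the makespan by at most the group's share of the sum in (4). Summing over the groups gives $O(\log N)\,OPT$.

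(c) The ladder has no precedence constraints, so no idle gaps arise and both allocators coincide with $G_\infty$. Lemma 1 gives ratio at least $d/9$ with fewer than $2\cdot64^d$ tasks.

For related servers, we modify the ladder. The $8^a$ servers of level $a$ have speed $4^{-a}$. The $n_k$ tasks of type $k$, now called *main tasks*, have workload $16^k/64^d$ and form $8^k$ chains of equal size. Thus $\lambda_{ak}=4^a16^k/64^d$.

Put $\varepsilon=2^{-11d}$. Before each main task, insert $32^d$ parallel *helpers* of workload $\varepsilon/4^d$. They follow the previous main task of the chain, if there is one. A helper has length between $\varepsilon/4^d$ and $\varepsilon$ on every server.

There are at most $2^{12d}$ tasks. Give each chain of type $k$, with its helpers, its own server of level $k$. Since $32^d\varepsilon\le\lambda_{kk}$, this shows that $OPT\le2$.

We verify (P1) and (P2) for the main tasks under the append allocator. At most $\min\{8^a,8^k\}$ tasks with pair $(a,k)$ run at once. Their total rate is at most $2^{a-k}$ if $a\le k$, and at most $4^{k-a}$ otherwise. This gives (P2).

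For (P1), let $y$ run in $[t,t+p]$. Suppose $x$ is allocated after $y$ and starts at time $S$. Then $y$ could have completed by $\max\{t,S\}+p/4$ on the server of $x$. Hence $S\ge t+3p/4$.

Suppose instead that $x$ is allocated before $y$, and let $r$ be the ready time of the helpers of $x$. While $x$ and its helpers are allocated, the server of $y$ is free from time $t$ on. So every helper completes by $\max\{r,t\}+\varepsilon$.

If $t\le r$, all $32^d$ helpers would run within $[r,r+\varepsilon]$. This is impossible, because there are fewer than $8^d$ servers and each fits at most $4^d$ helpers there. Hence $r<t$, so $x$ is ready by $t+\varepsilon$ and completes by $t+\varepsilon+p/4\le t+p/3$.

Thus (P1) holds. The integration in Lemma 1 gives makespan at least $d/9$, and the ratio is at least $d/18=\Omega(\log N)$. □

## 8 Conclusion

We determined how much a greedy allocator can gain from the order of its input in three settings on unrelated servers. For power costs and $z\le Q$ batches, the optimal ratio in the $\ell_q$ norm is $\Theta(z\log(2Q/z))$. For time-dependent values in one batch, the best sequence guarantees a $\Theta(1/\log M)$ fraction of the optimal gain. For workflows without communication delays, the best makespan ratio is $\Theta(\log N)$. In each setting, an unbounded gap remains that no learned order can close.

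Our upper bounds do not cover launching costs, multiple resource types or communication delays, and the constants in our lower bounds are small. Determining the sharp constants, and finding the allocators that respond best to sequencing, are natural next problems.
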